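# Optimal Discrete Sampling from Finite Populations with Unknown Variances and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo methods often need to sample a variable with $D$ states whose distribution is a product of $N$ factors. Chen and Ghahramani treated this task as a bandit problem and, under a normal approximation, bounded the number of factor evaluations in terms of the reward variances. We give a sampler that needs only a bound on one moment of order $r\in[2,\infty]$. It adapts to the unknown gap and variance of each state and works at every total variation error $\delta\ge0$. For a common moment bound, gaps below the scale of that bound, and $\delta$ small compared with $1/D$ and $1/\log N$, we prove that its cost is optimal up to a universal constant. No algorithm that identifies the Gumbel-perturbed maximum attains this cost: such algorithms can need $\Omega(\sqrt N)$ evaluations where an exact sample needs $O(1)$.

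## 1 Introduction

Gibbs samplers and particle filters spend much of their time drawing discrete variables, and a draw is expensive when the variable appears in many factors. Let $X$ take values in $\{1,\dots,D\}$, with $D\ge2$ and
$$p_i=P(X=i)\propto f_0(i)\prod_{n=1}^N f_n(i),\qquad f_n(i)>0. \tag{1}$$
Examples are the posterior over $D$ models given $N$ observations, and the conditional distribution of a node of degree $N$ in a factor graph. Computing (1) takes $ND$ evaluations. We ask how many are needed to sample from it.

Chen & Ghahramani (2016) added Gumbel noise to the log-probabilities and searched for the maximum with bandit algorithms. The states are arms, and the log-factors form finite reward populations. Their main sample complexity bound, in their Sec. 3.3.2, concerns the Racing-Normal algorithm. If the running means are jointly normal and the variance estimates are exact, then with probability $1-\delta$ it finds the maximum using at most
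$$T^*=D\left\lceil\frac{N}{1+(N-1)\Delta_\varepsilon^2/(4B_{\rm Normal}^2)}\right\rceil \tag{2}$$
rewards. Here $\Delta_\varepsilon$ is the smallest standardized gap after perturbation, $B_{\rm Normal}^2$ is at least of order $\log(D/\delta)$ for small $\delta$, and the ceiling rounds up along a doubling schedule. They left open how to relax the normal assumption, and how to combine this bound with the better dependence on $D$ of lil'UCB (Jamieson et al., 2014).

Another line of work removes the bias altogether, through Bernoulli factories (Dughmi et al., 2017) or Poisson mini-batches (Zhang & De Sa, 2019; Zhang et al., 2020). Its guarantees require bounded rewards and depend on their range rather than their variance.

In this paper we prove one bound that covers approximate and exact sampling, with light or heavy tails (Prop. 5). Compared with (2), it needs no normal assumption, charges each arm for its own gap and variance, and remains informative at $\delta=0$. It has no $\log D$ confidence factor, except on an arm that carries almost all the probability.

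Sec. 2 defines the problem and presents the bound. Sec. 3 constructs the sampler, and Sec. 4 gives the lower bounds. Related work is in Sec. 5, and Sec. 6 discusses limitations. Proofs are in Appx. A.

## 2 Discrete Sampling with a Moment Bound

### 2.1 Discrete Sampling as a Query Problem

Define the rewards $l_{i,n}=\log f_n(i)$, the offsets $b_i=\log f_0(i)$ and the log-weights $\theta_i=b_i+\sum_n l_{i,n}$. Some prior knowledge is necessary, because otherwise a single unread reward could determine $p$.

**Assumption 1.** For known $r\in[2,\infty]$ and $C_i>0$, every arm satisfies $\big(\frac1N\sum_n|l_{i,n}|^r\big)^{1/r}\le C_i$. For $r=\infty$ this means $\max_n|l_{i,n}|\le C_i$.

A known range, as used by Chen and Ghahramani, reduces to $r=\infty$ after centering each arm at one of its rewards.

A sampler is given $N$, $r$ and all $b_i,C_i$, and evaluates rewards adaptively. It is *$\delta$-accurate* if its output is within $\delta$ of $p$ in total variation on every table of rewards satisfying Assump. 1. Let $T_i\le N$ be the number of distinct rewards of arm $i$ that it evaluates. Arithmetic and random numbers are free. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

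### 2.2 The Complexity of an Arm

Let $\sigma_i^2$ be the unknown population variance of the rewards of arm $i$. Put
$$q_i=p_i(1-p_i),\quad q=\sum_iq_i,\quad \Delta_i=\log\frac1{q_i},\quad L_i=NC_i,\quad \alpha=\frac1{r-1}.$$
The gap $\Delta_i$ involves no Gumbel noise and is at least $\log4$. Our complexity measure is
$$H_i(\kappa)=\min\left\{N,\ 1+(\Delta_i\wedge\kappa)\left[\Big(\frac{N\sigma_i}{\Delta_i}\Big)^2+\Big(\frac{L_i}{\Delta_i}\Big)^{1+\alpha}\right]+q_iL_i\min\Big\{N^{1/r},\Big(\frac{qL_i}{\delta}\Big)^{\alpha}\Big\}\right\}. \tag{3}$$
When $\delta=0$, the inner minimum is $N^{1/r}$. The upper bound holds with $\kappa=\log(20\log_2(2N)/\delta)$, and the lower bound with $\kappa=\log(1/\delta)$.

The bracket is the cost of excluding a large change in $\theta_i$, caused either by ordinary fluctuations or by outliers. The last term is the cost of rare outliers that change $p$ only slightly.

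To compare with (2), note that the perturbed log-weight of arm $i$ exceeds the best of the others by $\operatorname{logit}p_i$ plus a standard logistic variable. So with probability at least $1/2$, the marginal-variance gap satisfies $\Delta_\varepsilon\le2\Delta_i/(N\sigma_i)$. Consequently
$$\mathbb ET^*\gtrsim D\max_i\min\{N,\ B_{\rm Normal}^2(N\sigma_i/\Delta_i)^2\}.$$
Our bound replaces $D\max_i$ by a sum and $B_{\rm Normal}^2$ by $\Delta_i\wedge\kappa$. Sec. 4 shows that the terms in $L_i$ cannot be avoided once normality is dropped.

As an example, take two equally likely states with $L_i=L\in[400,\sqrt N]$, $\sigma_i=C_i/2$ and $\delta\le10^{-3}$. Our results give the following costs.

| Setting | Number of rewards |
|---|---|
| Optimal sampler, $r=\infty$ | $\Theta(L^2)$ |
| Optimal sampler, $2<r<\infty$ | $\Theta(L^2+\min\{LN^{1/r},L^{1+\alpha}\delta^{-\alpha}\})$ |
| Optimal sampler, $r=2$ | $\Theta(\min\{L\sqrt N,L^2/\delta\})$ |
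| Any Gumbel-Max solver, any $r$ | $\Omega(L\sqrt N)$ |

## 3 Algorithms for a Finite Population with Unknown Variances

### 3.1 Notations

We drop the index $i$ when discussing a single arm. Let $[x]_a$ denote $x$ clipped to $[-a,a]$, and define
$$R=CN^{1/r},\qquad a(\eta)=R\min\{1,(R/\eta)^\alpha\}=C\min\{N^{1/r},(L/\eta)^\alpha\},\qquad a(0)=R.$$
Clipping at $a(\eta)$ changes the log-weight by at most $\eta$:
$$\sum_n\big|l_n-[l_n]_{a(\eta)}\big|\le\eta. \tag{4}$$
Indeed, the sum vanishes if $a(\eta)=R$, and otherwise it is at most $\sum_n|l_n|^r/a(\eta)^{r-1}\le\eta$. We call an arm *light* if $\max_n|l_n|\le a(1)$.

At the start we draw one uniform index $n_0$. Let $s^2=\sum_n(l_n-l_{n_0})^2$, so that $\mathbb Es^2=2N\sigma^2$. Props. 1–4 are conditional on $n_0$. Shifting the offset, negating the rewards or clipping them preserves Assump. 1 and does not increase $s$.

Costs are expressed through
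$$F(\eta)=1+Ns^2/\eta+Na(\eta),\qquad F^\kappa(\eta)=\min\{1,\kappa/\eta\}F(\eta).$$
The functions $a,F,F^\kappa$ are nonincreasing, and for $\nu\ge1$,
$$a(\eta/\nu)\le\nu a(\eta),\qquad F(\eta/\nu)\le\nu F(\eta),\qquad F^\kappa(\eta/\nu)\le\nu^2F^\kappa(\eta). \tag{5}$$

### 3.2 Estimation at a Given Resolution

Draw independent uniform variables $U_1,\dots,U_N$ on $[0,1]$ and let $S_\pi=\{n:U_n\le\pi\}$.

> **Algorithm 1: Estimate at level $\eta$ with parameter $\beta$**
>
> Set $\bar a=a(\eta/4)$, $c=[l_{n_0}]_{\bar a}$ and $\pi_0=4\beta\bar a$. Write $y_n=[l_n]_{\bar a}-c$. For the rates $\pi=\pi_0,2\pi_0,4\pi_0,\dots$:
> 1. If $\pi\ge1$, read all rewards and return $\hat\theta=\theta$.
> 2. If $Q_\pi:=\beta\pi^{-2}\sum_{n\in S_\pi}y_n^2\le\eta/4$, return $\hat\theta=b+Nc+\pi^{-1}\sum_{n\in S_\pi}y_n$.

For $\kappa\in[1,\infty]$, a *$\kappa$-ladder* is the family of estimates $\hat\theta_\eta$ at levels $\eta=1,2,4,\dots$, with $\beta=16\min\{1,\kappa/\eta\}$. All levels share the same $U_n$, and a level is computed only when requested.

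**Proposition 1.** *A $\kappa$-ladder has the following properties.*

*(a) At each level, $P(|\hat\theta_\eta-\theta|>\eta/2+t)\le2e^{-\beta t}$ for all $t\ge0$.*

*(b) If $\beta=16$, the probability that level $\eta$ stops at a rate $\pi<1$ with $\sum_ny_n^2>\pi\eta$ is at most $1/(128\eta)$.*

*(c) Let $x>0$, and let $\nu\ge1$ be a random variable, possibly dependent on the ladder, with $\mathbb E\nu^6\lesssim1$. The levels $\eta\ge x/\nu$ together use $\lesssim1+F^\kappa(x)$ rewards in expectation. The same bound holds for the expectation of $N$ times their largest final rate.*

See Appx. A.1 for the proof. For an $\infty$-ladder, define the *slack* $\xi=\sup_\eta(|\hat\theta_\eta-\theta|-\eta)_+$. Summing (a) over the levels gives
$$P(\xi>t)\le10^{-3}e^{-16t},\qquad t\ge0. \tag{6}$$

### 3.3 Exact Coins

**Proposition 2.** *(a) Suppose that $z_n$ can be computed from $l_n$, and that $|z_n|\le\bar z$ and $\sum_n|z_n|\le\eta$ for known $\bar z$ and $\eta\ge1$. A coin with bias $\exp(\sum_nz_n-2\eta)$ can be flipped with $\lesssim\eta+N\bar z$ rewards in expectation.*

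*(b) For a light arm, Alg. 2 outputs $1$ with probability $e^\theta/(1+e^\theta)$, using $\lesssim F(1+|\theta|)$ rewards in expectation.*

> **Algorithm 2: Coin with odds $e^\theta$**
>
> Repeat the following attempt until it produces an output.
> 1. Descend a fresh $\infty$-ladder from a level of at least $1+|b|+L$. Stop when $|\hat\theta_\eta|\ge5\eta$ or $\eta=1$, and keep the $\bar a,c,y_n,\pi$ of that level. If $\pi\ge1$, then $\theta$ is known, so flip the coin directly.
> 2. If $\hat\theta_\eta>0$, negate $b,l_n,c,y_n$ and exchange the outputs $0$ and $1$ for this attempt.
> 3. Let $W=e^{b+Nc+2\eta}\prod_n(1+y_n/\pi)^{k_n}$. Make one of the following moves, each with probability $1/2$.
>    - *Up.* Draw independent $k_n\sim\mathrm{Poisson}(\pi)$. With probability $\min\{1,W\}$, flip the coin of Prop. 2(a) with $z_n=l_n-[l_n]_{\bar a}$ and $\bar z=a(1)$. If it shows $1$, output $1$.
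>    - *Down.* Draw independent $k_n\sim\mathrm{Poisson}(\pi+y_n)$ by thinning $\mathrm{Poisson}(2\pi)$ counts. With probability $\min\{1,1/W\}$, output $0$.

The estimate in step 1 affects the cost but never the output distribution. The proof is in Appx. A.2.

### 3.4 Racing for a Threshold

Suppose that we flip independent coins with odds $e^{\theta_i-h}$. Given that exactly one shows $1$, its index has distribution $p$, whatever $h$ is. We use a race to choose $h$ so that this event is likely and the coins are cheap.

> **Algorithm 3: Race with bottom level $\eta_{\min}$ and margin $m$**
>
> Draw independent standard Gumbel variables $\varepsilon_i$ and independent ladders. Start all arms at a common level that is at least $\eta_{\min}$ and at least every $\Delta_i$. Write $\eta_i$ and $\hat\theta_i$ for the current level and estimate. Repeat:
> 1. Set $I_i=\hat\theta_i+\varepsilon_i+3\eta_i$, $j=\arg\max_iI_i$ and $\eta^\circ=\min_{i\ne j}\eta_i$.
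> 2. If $8m\eta_j\le\eta^\circ$ or $\eta_j=\eta_{\min}$, stop. Otherwise halve $\eta_j$.

A valid starting level can be computed from the bounds $|\theta_i-b_i|\le L_i$.

The *core sampler* runs Alg. 3 with $\infty$-ladders and $\eta_{\min}=m=1$. It then sets $h=I_j-\eta^\circ$ and flips the $D$ coins with Alg. 2. If exactly one shows $1$, it returns that arm. Otherwise it starts again with a new race.

**Proposition 3.** *If all arms are light, the core sampler returns an exact sample from $p$, and $\mathbb ET_i\lesssim F_i(\Delta_i)$ for every $i$.*

The proof is in Appx. A.3.

### 3.5 Restoring the Tails

For a general table, clip arm $i$ at $a_i(1)$. Let $\tilde p$ be the resulting distribution, which the core sampler can draw from. We correct it to the table clipped at $a_i(\gamma)$, for a value $\gamma\in[0,1]$ chosen below. Put
$$d_i=\sum_n\big([l_{i,n}]_{a_i(\gamma)}-[l_{i,n}]_{a_i(1)}\big).$$

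First draw a pivot $J\sim\tilde p$. Then repeatedly propose $X$ from the distribution proportional to $\tilde p_i\,e^{4\cdot\mathbf 1\{i\ne J\}}$. Accept if $X=J$. Otherwise accept if two independent coins with biases $e^{d_X-2}$ and $e^{-d_J-2}$ both show $1$. By (4), Prop. 2(a) supplies these coins with $\eta=1$ and $\bar z=a_i(\gamma)$.

If $\delta=0$, take $\gamma=0$. Otherwise take $\gamma=\min\{1,\delta K/2000\}$, where $K$ is the number of independent pairs from $\tilde p$ needed to see two unequal pairs. We generate $K$ once, and only when a proposal first differs from $J$.

**Proposition 4.** *This sampler is $(\delta/4)$-accurate, and $\mathbb ET_i\lesssim F_i(\Delta_i)+q_iNa_i(\delta/q)$ for every $i$.*

The proof is in Appx. A.4.

### 3.6 Screening and the Sample Complexity

For $\delta=0$, the sampler of Sec. 3.5 is our final algorithm. For $\delta>0$, we first discard most of the unlikely arms.

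Round $\kappa$ up to a power of two. Run Alg. 3 with $\kappa$-ladders, $\eta_{\min}=\kappa$ and $m=1+(\log D)/\kappa$. In this run, a level $\eta\ge L_i$ returns $b_i$ without reading any reward.

If the race ends with $8m\eta_j\le\eta^\circ$, return $j$. Otherwise set
$$\tau=I_j-9\kappa,\qquad \rho_i=\min\{1,e^{\hat\theta_i+\eta_i-\tau}\}.$$
Keep arm $i$ independently with probability $\rho_i$, and add $\log(1/\rho_i)$ to its offset. Apply Sec. 3.5 to the kept arms. If only one arm is kept, return it, and if none is kept, return any arm.

**Proposition 5 (main result).** *Let $\delta\in[0,1)$ and $\kappa\ge\log(20\log_2(2N)/\delta)$, with $\kappa=\infty$ exactly when $\delta=0$. The sampler above is $\delta$-accurate. On every table satisfying Assump. 1, there is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$\mathbb E[T_i\mathbf 1_{\mathcal E}]\lesssim H_i(\kappa)$$
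*for every arm with $p_i\le1-e^{-\kappa}$. For the remaining arm, if there is one, the bound holds with an extra factor $(1+(\log D)/\kappa)^4$.*

The proof is in Appx. A.5. As in (2), the cost guarantee excludes an event of probability $\delta$. At $\delta=0$ it bounds the ordinary expected cost of an exact sample. The extra factor is at most $16$ if $\delta\le1/D$, or if we choose $\kappa\ge\log D$.

### 3.7 Variance Reduction with a Reference Arm

Fix an arm $j$, such as the current value of the variable in a Gibbs sampler. Replacing $l_{i,n}$ by $l_{i,n}-l_{j,n}$ leaves $p$ unchanged, and Assump. 1 holds with $C_i+C_j$. Each difference costs at most two evaluations. Thus Prop. 5 also bounds the total cost in terms of the pairwise variances $\sigma_{i,j}^2$.

## 4 Lower Bounds

Fix an even $N\ge16$, a distribution $p$ with full support, and any $r$, $C_i$ and $\sigma_i\in[0,C_i/2]$. The *balanced table* has $b_i=\log p_i$, and arm $i$ has $N/2$ rewards equal to each of $\pm\sigma_i$. The order of the rewards is uniformly random and independent across arms.

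**Proposition 6.** *Suppose that $0\le\delta\le10^{-3}$ and $\Delta_i\le L_i/256$ for all $i$. Run any $\delta$-accurate sampler on the balanced table, and let $\mathcal E$ be any event of probability at least $1-\delta$.*

*(a) If $\delta=0$ or $r=\infty$, then $\mathbb E[T_i\mathbf 1_{\mathcal E}]\gtrsim H_i(\log(1/\delta))$ for every $i$.*

*(b) If the $C_i$ are equal, then $\sum_i\mathbb E[T_i\mathbf 1_{\mathcal E}]\gtrsim\sum_iH_i(\log(1/\delta))$.*

In these cases Props. 5 and 6 match up to a universal constant when also $\delta\le1/\max\{D,\log_2(2N)\}$. The condition $\delta\le1/D$ is unnecessary if $\max_ip_i\le1-\delta$. Dropping the condition involving $N$ loses at most a factor $O(\log\log N)$.

A better bandit algorithm within the reduction of Chen and Ghahramani could not achieve this cost.

**Proposition 7.** *Suppose that, for every $\varepsilon$ and every table satisfying Assump. 1, an algorithm returns a maximizer of $\theta_i+\varepsilon_i$ with probability at least $1-10^{-3}$. On the balanced table with Gumbel noise $\varepsilon$, it has $\mathbb ET_i\gtrsim q_i\min\{N,\sigma_iN^{3/2}\}$.*

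The proofs are in Appx. A.6 and A.7.

## 5 Related Work

The closest work is Chen & Ghahramani (2016), from which we take the finite-population formulation, the Gumbel race and the doubling schedule. The optimistic index and the imbalance stopping rule of Alg. 3 follow lil'UCB (Jamieson et al., 2014). Baharav et al. (2024) use bandit methods to estimate the largest softmax probabilities, rather than to draw a sample. J. Zhang (2026) studies exact sampling when one query reveals an entire weight, and also observes that certifying the winner of a fixed race is a stronger requirement than sampling.

The exponential Bernoulli race of Dughmi et al. (2017, Thm. 3.4) samples (1) exactly with $O(L^4D^2\log(LD))$ bounded rewards when $L_i=L$ is large. In that setting Prop. 5 gives $O(DL+\sum_iN^2\sigma_i^2/\Delta_i)$. Zhang & De Sa (2019) and Zhang et al. (2020) construct Markov kernels that preserve the target. The latter prove a worst-case lower bound of order $L^2+L$ for exact Metropolis-Hastings steps that retain a constant fraction of the spectral gap.

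For heavy tails, F. Chen et al. (2026) show that sampling a Gaussian from stochastic gradients with a bounded $r$-th moment needs $\Omega(\delta^{-1/(r-1)})$ queries. They match this dependence for $r=2$. The last term of (3) has the same exponent, for the same reason of rare outliers. It also gives the dependence on $p$ and the point at which a finite population makes further accuracy free.

Several of our ingredients are known:

- The moves of Alg. 2 are Poisson Metropolis moves of the kind used by Zhang et al. (2020), combined as in the two-coin algorithm of Gonçalves et al. (2017).
- Prop. 2(a) combines Poisson exponentiation, as in Dughmi et al. (2017), with the linear factory of Huber (2016).
- Conditioning on one success is rejective sampling (Hájek, 1964), and the reweighting is that of Horvitz & Thompson (1952).
- Prop. 1 draws on reverse martingales (Serfling, 1974), betting estimators (Waudby-Smith & Ramdas, 2024) and truncation (Bubeck et al., 2013).
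- The lower bounds use the standard change of measure (Kaufmann et al., 2016).

## 6 Discussion

We have given a variance-adaptive sampler for finite populations under a single moment bound, with matching lower bounds. Optimality is with respect to the parameters in (3). Particular tables, such as those with strongly correlated arms, may be easier. Unlike pairwise Racing, our algorithm does not choose its reference arm adaptively.

For large $\delta$, the $\log\log N$ factor and the extra factor on a dominant arm remain. Sampling with a dominant arm is essentially best-arm identification, where additional logarithmic and entropy terms are known to arise (Simchowitz et al., 2017; Aronow et al., 2026). Their sharp form in our setting is open. Finally, our universal constants are very large and we report no experiments, so a practical version would need further work.

## A Proofs

We repeatedly use Wald's identity. If independent, identically distributed attempts succeed with probability $\gtrsim1$, their expected total cost is within a constant factor of the expected cost of one attempt.

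### A.1 Proof of Prop. 1

**(a)** We have $|\beta y_n/\pi|\le1/2$. For the rates $\pi<1$ in the schedule, define
$$M_\pi^\pm=\prod_{n\in S_\pi}(1\pm\beta y_n/\pi).$$
If $2\pi<1$, then given the sets at rates $2\pi$ and above, each member of $S_{2\pi}$ lies in $S_\pi$ independently with probability $1/2$. Hence $M^\pm_\pi$ is a nonnegative martingale in order of decreasing $\pi$. Its mean is $\prod_n(1\pm\beta y_n)\le\exp(\pm\beta\sum_ny_n)$.

Apply the maximal inequality, together with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. With probability at least $1-2e^{-\beta t}$, all these rates satisfy
$$\Big|\pi^{-1}\sum_{n\in S_\pi}y_n-\sum_ny_n\Big|\le Q_\pi+t.$$
At a final rate below $1$ we have $Q_\pi\le\eta/4$. By (4), $b+Nc+\sum_ny_n$ is within $\eta/4$ of $\theta$. At a final rate of at least $1$ there is no error.

**(b)** Let $Y=\sum_ny_n^2\le s^2$. The variable $Q_\pi$ is a sum of independent nonnegative terms, each at most $\pi_0^2/(4\beta\pi^2)$. Therefore
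$$\mathbb EQ_\pi=\beta Y/\pi,\qquad \operatorname{Var}Q_\pi\le\pi_0^2Y/(4\pi^3). \tag{7}$$
If $Y>\pi\eta$, then $\eta/4\le\mathbb EQ_\pi/2$, and Chebyshev's inequality gives $P(Q_\pi\le\eta/4)\le\pi/(\beta^2Y)$. Summing over the rates below $Y/\eta$ gives at most $2/(\beta^2\eta)$.

**(c)** Let $v=8\beta s^2/\eta$. For $v\le\pi<1$ we have $\mathbb EQ_\pi\le\eta/8$. Then (7) and $\beta\eta\ge1$ give $P(Q_\pi>\eta/4)\le2v\pi_0^2/\pi^3$. The final rate $\pi_f$ equals $2\pi$ only if the test failed at $\pi$, so
$$\mathbb E[\pi_f^2\mathbf 1\{\pi_f>\pi_0\}]\le4v^2+\sum_{\pi\ge\pi_0}8v\pi_0^2/\pi\le4v^2+16v\pi_0.$$
When $\eta$ doubles, $\pi_0$ does not increase and $v$ at least halves. Let $\Pi(x)$ be the supremum of the final rates over levels $\eta\ge x$. Summing the last display over these levels gives $\|N\Pi(x)\|_2\lesssim F^\kappa(x)$.

Let $k^*$ be the largest $k$ for which the $k$-th smallest $U_n$ is at most $k/(3N)$, or $0$ if there is none. For a given $k$, this event has probability at most $\binom Nk(k/3N)^k\le(e/3)^k$. Thus $\|k^*\|_2\lesssim1$. Also $|S_\pi|\le3N\pi+k^*$ for all $\pi$.

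Both quantities in (c) are therefore at most $V(x/\nu)$, where $V(x)=1+3N\Pi(x)+k^*$. By Cauchy-Schwarz and (5),
$$\mathbb EV(x/\nu)\le\sum_{k\ge0}P(\nu\ge2^k)^{1/2}\,\|V(x/2^{k+1})\|_2\lesssim\sum_{k\ge0}2^{-3k}4^k(1+F^\kappa(x)).\qquad\square$$

### A.2 Proof of Prop. 2

**(a)** We use the following theorem of Huber (2016). For known $M>1$ and $\epsilon\in(0,1)$, independent coins of unknown bias $u\in[0,(1-\epsilon)/M]$ can be turned into one coin of bias $Mu$ with at most $9.5M/\epsilon$ flips in expectation.

Enlarge $\bar z$ if necessary so that $N\bar z\ge4\eta$. Let $z_n^\pm$ be the positive and negative parts of $z_n$. One uniformly chosen reward gives a coin of bias $\sum_nz_n^\pm/(N\bar z)$. With $M=N\bar z/(2\eta)$ and $\epsilon=1/2$, we obtain coins of bias $u^\pm=\sum_nz_n^\pm/(2\eta)$.

Flip an independent $\mathrm{Poisson}(2\eta)$ number of each. Output $1$ if all $u^+$-coins show $1$ and all $u^-$-coins show $0$. This has probability $e^{-2\eta(1-u^+)}e^{-2\eta u^-}$, as required. The expected cost is at most $38N\bar z$.

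**(b)** *Exactness.* Condition on step 1 and suppose $\pi<1$. We use the signs fixed by step 2, so $\hat\theta_\eta\le0$. Let $u=b+Nc+\sum_ny_n+2\eta$. By (4), $u\le\theta+9\eta/4$.

The likelihood ratio of the Down counts to the Up counts is $We^{-u}$. Hence
$$\mathbb E_{\rm up}\min\{1,W\}=e^u\,\mathbb E_{\rm down}\min\{1,1/W\}.$$
The extra coin in the Up move has bias $e^{\theta-u}$. So each attempt outputs $1$ and $0$ in the ratio $e^\theta:1$.

*Success probability.* By (6) and Prop. 1(b), with probability at least $0.9$ we have $\xi=0$ and either $\pi\ge1$ or $\sum_ny_n^2\le\pi\eta$. In the second case, $\theta\le-4\eta$, or else $\eta=1$ and $\theta\le1$. Thus
$$\mathbb E_{\rm down}W=\exp\Big(u+\sum_ny_n^2/\pi\Big)\le e^{\theta+13\eta/4}\le e^5.$$
Since $\min\{1,1/W\}\ge1/(1+W)$, Jensen's inequality shows that the Down move succeeds with probability at least $1/(1+e^5)$.

*Cost of an attempt.* Suppose that $|\theta|\ge8$ and $\xi\le|\theta|/4$. The condition $|\hat\theta_\eta|\ge5\eta$ then holds at every level $\eta\le|\theta|/8$. So the descent ends with this condition true and with $\eta>|\theta|/16$. The sign of the estimate is correct, because a wrong sign would mean an error of at least $5\eta+|\theta|$. Moreover $4\eta\le|\theta|+\xi$, so $\eta\le5|\theta|/16$ and $u\le-|\theta|/4$.

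In all cases, therefore, $\eta\ge(1+|\theta|)/(17+4\xi)$. By Prop. 1(c), the ladder and the Poisson counts cost $\lesssim F(1+|\theta|)$.

The extra coin costs $\lesssim\eta+Na(1)$. Given step 1, it is reached with probability at most $\min\{1,e^u\}$, because $\mathbb E_{\rm up}W=e^u$. If $\eta>1$, then $u\le\xi-7\eta/4$. Hence $\mathbb E[\eta\min\{1,e^u\}]\le\mathbb Ee^\xi\lesssim1$. For $|\theta|\ge8$, the coin is reached with probability at most $e^{-|\theta|/4}+P(\xi>|\theta|/4)$. So for every $\theta$ this probability is $\lesssim1/(1+|\theta|)$. Finally, $Na(1)/(1+|\theta|)\le F(1+|\theta|)$ by (5). $\square$

### A.3 Proof of Prop. 3

Let $w_i=e^{\theta_i}$ and $Z=\sum_iw_i$, and let $*$ be an arm of largest weight. Put
$$B=\log Z,\qquad A=\log(Z-w_*),\qquad\Gamma=B-A=\log\frac1{1-p_*}\le\Delta_*.$$
We use two elementary facts:
$$\begin{aligned}p_i\le\tfrac12&\ \Longrightarrow\ \theta_i\le A\ \text{ and }\ \Delta_i\le B-\theta_i+1,\\ p_i>\tfrac12&\ \Longrightarrow\ \theta_i\ge B-1\ \text{ and }\ \Delta_i\le\Gamma+1.\end{aligned} \tag{8}$$

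**Lemma 8.** *Let $\xi_i\ge0$ be independent of the Gumbel variables, with $P(\xi_i>t)\le e^{-2t}$. Put $G_i=\theta_i+\varepsilon_i$ and $G_i^\pm=G_i\pm\xi_i$. Let $G^-_{(1)}\ge G^-_{(2)}$ be the two largest $G_i^-$, and define*
$$\zeta=\max\Big\{0,\ \max_iG_i^+-B,\ \max_{i\ne*}G_i^+-A,\ B-G^-_{(1)},\ A-G^-_{(2)}\Big\}.$$
*Then $P(\zeta>t)\le10e^{-t}$ for all $t\ge0$.*

*Proof.* We have $P(G_i^+>x)\le w_ie^{-x}\mathbb Ee^{\xi_i}\le2w_ie^{-x}$. So each of the two upper deviations exceeds $t$ with probability at most $2e^{-t}$.

For a set of arms of total weight $w$, the maximum of the $G_i$ is $\log w$ plus a standard Gumbel variable. The maximizing index is independent of the $\xi_i$. Hence the largest $G_i^-$ in the set is below $\log w-t$ with probability at most $\exp(-e^{t/2})+e^{-t}$. This is at most $2e^{-t}$, which handles $B-G^-_{(1)}$.

Now split the arms into two sets by adding each arm in turn to the lighter set. The two weights differ by at most $w_*$, so each is at least $e^A/2$. The largest $G_i^-$ in a given set is thus below $A-t$ with probability at most $\exp(-e^{t/2}/2)+e^{-t}$. The inequality $e^{t/2}/2\ge t-0.8$ bounds this by $3.3e^{-t}$.

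Before adding these bounds, we sharpen the two upper deviations by treating them together. Their union is contained in $\{G_*^+>B+t\}\cup\{\max_{i\ne*}G_i^+>A+t\}$. If $p_*\le1/3$, this has probability at most $(8/3)e^{-t}$, and each of the two sets has weight at least $Z/3$. If $p_*\ge1/2$, we may instead use the sets $\{*\}$ and its complement, each of weight at least $e^A$. To cover every $p_*$ at once, bound the lower deviations by an exponential moment. For a standard Gumbel variable $\varepsilon$ we have $\mathbb Ee^{-2\varepsilon}=2$, so a set of weight $w$ satisfies
$$P\Big(\max G_i^-<x\Big)\le\mathbb E\,e^{-2(\log w+\varepsilon-x)}=2e^{2x}/w^2.$$
The three lower deviations therefore have total probability at most $(2+8+8)e^{-2t}$. Altogether $P(\zeta>t)\le4e^{-t}+18e^{-2t}$. This is at most $10e^{-t}$ when $t\ge\log3$, and for smaller $t$ the claim is trivial. $\square$

*Exactness.* Given $h$, only coin $i$ shows $1$ with probability $e^{\theta_i-h}/\prod_k(1+e^{\theta_k-h})$. This is proportional to $p_i$.

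*The race.* Apply Lemma 8 to the slacks of the ladders. At all times,
$$G_i^-+2\eta_i\le I_i\le G_i^++4\eta_i,$$
so the largest index is always at least $B-\zeta$. Now let $\eta_i$ denote the final levels. An arm below the starting level had the largest index at level $2\eta_i$, and hence
$$8\eta_i\ge B-\zeta-G_i^+. \tag{9}$$
It follows that $8\eta_i\ge\Gamma-2\zeta$ for all $i\ne*$. This also holds at the starting level. The stopping rule ensures $\eta_*\ge\min_{i\ne*}\eta_i/16$. Thus every arm satisfies
$$\eta_i\ge(\Gamma-2\zeta)/128. \tag{10}$$
Combine (8) with (9) when $p_i\le1/2$, and with (10) otherwise. Since $\eta_i\ge1$, we get $\eta_i\ge\Delta_i/\nu_i$ with $\nu_i=129+2\zeta+|\varepsilon_i|+\xi_i$. By Prop. 1(c), the race costs $\lesssim F_i(\Delta_i)$ on arm $i$.

*The coins.* At the end of the race, $4\eta_j\le4+\eta^\circ/2$, and some $i\ne j$ has $G_i^-\ge G^-_{(2)}$. Therefore
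$$A-\zeta+\eta^\circ\le h\le B+\zeta+4-\eta^\circ/2. \tag{11}$$
Use the left inequality when $p_i\le1/2$ and the right one otherwise. With (8) and (10), they give
$$|\theta_i-h|\ge\Delta_i/256-2\zeta-6.$$
Hence $F_i(1+|\theta_i-h|)\lesssim(1+\zeta)F_i(\Delta_i)$ by (5). By Prop. 2(b), coin $i$ has expected cost $\lesssim F_i(\Delta_i)$.

*Success probability.* With probability at least $1/2$ we have $\zeta\le3$, and then $A-3\le h\le B+7$ by (11). In this case exactly one coin shows $1$ with probability
$$\frac{e^{B-h}}{\prod_i(1+e^{\theta_i-h})}\ge\frac{e^{B-h}}{1+e^{B-h}}\exp(-e^{A-h})\gtrsim1.\qquad\square$$

### A.4 Proof of Prop. 4

Generating $K$ only when needed does not change the output distribution. So we may regard $\gamma$ as drawn in advance, independently of $J$ and the proposals.

*Accuracy.* Given $J$ and $\gamma$, a round returns $i$ with probability proportional to $\tilde p_ie^{d_i-d_J}$, including for $i=J$. Since $|d_i|\le1$, a round succeeds with probability at least $e^{-6}$. The output therefore has exactly the distribution $p^\gamma$ of the table clipped at $a_i(\gamma)$. In particular, $p^0=p$.

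By (4), $p^\gamma_i/p_i\in[e^{-2\gamma},e^{2\gamma}]$. Hence
$$|p_i^\gamma-p_i|=\Big|\sum_{k\ne i}(p_i^\gamma p_k-p_ip_k^\gamma)\Big|\le(e^{2\gamma}-e^{-2\gamma})q_i\le8\gamma q_i.$$
A pair from $\tilde p$ is unequal with probability $\tilde q\in[e^{-4}q,e^4q]$. From $P(K=k)=(k-1)\tilde q^2(1-\tilde q)^{k-2}$ we get $\mathbb EK=2/\tilde q$ and $\mathbb E[1/K]\le\tilde q$. The total variation error is at most $4q\,\mathbb E\gamma\le8e^4\delta/2000\le\delta/4$.

*Cost.* Every distribution passed to the core sampler is within a constant factor of $p$ in each coordinate. Its gaps are thus $\gtrsim\Delta_i$, and each call costs $\lesssim F_i(\Delta_i)$ on arm $i$.

The pivot and the proposals need $O(1)$ calls in expectation. The variable $K$ needs $O(1/q)$ calls. It is generated only if the first proposal differs from $J$, which has probability $\lesssim q$.

Given $\gamma$, the expected number of acceptance coins on arm $i$ is at most $e^6$ times the probability that exactly one of $J$ and the first proposal equals $i$. This is $\lesssim q_i$. Each such coin costs $\lesssim1+Na_i(\gamma)$. For $\delta>0$, (5) gives
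$$\mathbb Ea_i(\gamma)\le a_i(1)+a_i(\delta/q)\big(1+2000\,\mathbb E[1/K]/q\big)\lesssim a_i(1)+a_i(\delta/q).$$
The resulting bound is immediate for $\delta=0$. Finally,
$$q_iNa_i(1)\le\Delta_ie^{-\Delta_i}F_i(\Delta_i)\lesssim F_i(\Delta_i)/\Delta_i. \tag{12}$$
This proves the cost bound. $\square$

### A.5 Proof of Prop. 5

Condition on $n_0$. We show that
$$\mathbb E[T_i\mathbf 1_{\mathcal E}]\lesssim1+F_i^\kappa(\Delta_i)+q_iNa_i(\delta/q), \tag{13}$$
with an extra factor $m^4$ on the exceptional arm. The proposition then follows from $\mathbb Es_i^2=2N\sigma_i^2$, the definition of $a_i$, and $T_i\le N$.

For $\delta=0$, (13) is Prop. 4, so let $\delta>0$. Rounding $\kappa$ up changes only constants. We use the notation of Appx. A.3.

*The good event.* Let $\mu_i=\max\{1,\sup_{\eta\ge\kappa}|\hat\theta_{i,\eta}-\theta_i|/\eta\}$. Levels $\eta\ge L_i$ have error at most $\eta$. The other levels with $\eta\le R_i$ have $\pi_0\ge1$ and are exact. At most $\log_2(2N)$ levels remain. By Prop. 1(a),
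$$P(\mu_i>u)\le2\log_2(2N)e^{-8\kappa u}\le e^{-7\kappa u},\qquad u\ge1.$$
Call arm $i$ *valid* if $\mu_i=1$. Apply Lemma 8 with $\xi_i=(\mu_i-1)\kappa$.

Let $\mathcal E_0$ be the event that $\zeta\le\kappa$, that every $\mu_i\le m$, and that the two arms with the largest $G_i$ are valid. The $\mu_i$ are independent of $\varepsilon$, so
$$P(\mathcal E_0^c)\le10e^{-\kappa}+3e^{-7\kappa}\le11e^{-\kappa}.$$
On $\mathcal E_0$, the largest index is always at least $\max_iG_i\ge B-\kappa$.

*Accuracy when the race returns $j$.* Work on $\mathcal E_0$, and let $i$ maximize $G_i$ over $i\ne j$. This arm is valid, so
$$G_j+4m\eta_j\ge I_j\ge I_i\ge G_i+16m\eta_j.$$
Since $G_i\ge A-\kappa$, we obtain $G_j\ge A+11\kappa$. The bound $\zeta\le\kappa$ then forces $j=*$ and $\Gamma\ge10\kappa$. Returning $j$ has total variation error at most $e^{-10\kappa}$.

*Accuracy otherwise.* Now $\eta_j=\kappa$, so on $\mathcal E_0$ we have $I_j\le G_j^++4\kappa\le B+5\kappa$. Thus $e^\tau\le e^{-4\kappa}Z$.

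Let $w_i'=w_i/\rho_i$ for kept arms, and $w_i'=0$ for the rest. Given the race, the $w_i'$ are independent with means $w_i$. A valid arm has $\hat\theta_i+\eta_i\ge\theta_i$, so $w_i/\rho_i\le w_i+e^\tau$. By Jensen's inequality, an exact draw from the weights $w'$ returns a valid arm $i$ with probability at least
$$\frac{w_i}{w_i/\rho_i+Z-w_i}\ge(1-e^{-4\kappa})p_i.$$
The expected probability mass of the invalid arms is at most $e^{-7\kappa}$. Including Prop. 4, the total error is at most
$$11e^{-\kappa}+e^{-4\kappa}+e^{-7\kappa}+\delta/4\le\delta.$$

*The kept weights.* A valid arm has conditional variance $\operatorname{Var}w_i'\le w_ie^\tau$. Fix a set of arms, and restrict to the part of $\mathcal E_0$ on which the race does not return $j$. The contribution of this event to $\mathbb E|\sum_i(w_i'-w_i)|$, with the sum over the set, is at most $e^{-2\kappa}Z$ from valid arms and $2e^{-7\kappa}Z$ from invalid ones.

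Define $\mathcal E$ by removing from $\mathcal E_0$ the outcomes in which $w_*'$ or $\sum_{i\ne*}w_i'$ differs from its mean by more than $e^{-\kappa}Z$. Markov's inequality gives $P(\mathcal E^c)\le17e^{-\kappa}\le\delta$.

Use primes for the quantities of the reweighted problem, and set $q_i'=0$ when arm $i$ does not enter it. On $\mathcal E$, whenever that problem is formed,
$$Z'\ge Z/2,\qquad q'\le2(1-p_*')\le4(q+\delta),\qquad q_i'\le4w_i'(Z'-w_i')/Z^2.$$
Conditional independence now gives
$$\mathbb E[q_i'\mathbf 1_{\mathcal E}]\le4q_i. \tag{14}$$

*Cost of the race and probability of being kept.* We work on $\mathcal E_0$ and distinguish three cases.

First let $p_i\le1/2$. If arm $i$ left the starting level, it had the largest index at level $2\eta_i$. Hence $\theta_i+\varepsilon_i+8\mu_i\eta_i\ge B-\kappa$. By (8) and $\eta_i\ge\kappa$,
$$\eta_i\ge\Delta_i/\nu_i,\qquad\nu_i=10\mu_i(1+|\varepsilon_i|).$$
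This also holds at the starting level. By Prop. 1(c), the race costs $\lesssim1+F_i^\kappa(\Delta_i)$.

Represent the decision to keep arm $i$ as $\tau-\hat\theta_i-\eta_i\le E_i$, with an independent $E_i\sim\mathrm{Exp}(1)$. Since $I_i\le I_j$, keeping it implies $2\eta_i\le9\kappa+|\varepsilon_i|+E_i$. Then $\Delta_i\le\nu_i(9\kappa+|\varepsilon_i|+E_i)$, and Markov's inequality yields
$$P(\mathcal E,\ i\text{ kept})\lesssim\min\{1,\kappa/\Delta_i\}. \tag{15}$$

Next let $1/2<p_i\le1-e^{-\kappa}$. Then $\Delta_i\le\kappa+1\le2\eta_i$, so both conclusions are immediate.

Finally, let $i=*$ be the exceptional arm. The argument for (10), now with $\mu_k\le m$, gives $8m\eta_k\ge\Gamma-2\kappa$ for $k\ne*$, and $\eta_*\ge\min_{k\ne*}\eta_k/(16m)$. All levels are also at least $\kappa$, so all are at least $\Delta_*/(131m^2)$. The race costs $\lesssim1+m^4F_*^\kappa(\Delta_*)$ on this arm. The reweighted problem is formed only if some level equals $\kappa$, which requires $\Delta_*\le131m^2\kappa$. So (15) holds with an extra factor $m^2$.

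*Cost of the last stage.* By Prop. 4, an arm in this stage costs $\lesssim F_i(\Delta_i')+q_i'Na_i(\delta/q')$. By (14), the probability that $\mathcal E$ holds and $\Delta_i'<\Delta_i/2$ is at most $4e^{-\Delta_i/2}$. The first term therefore contributes at most
$$2F_i(\Delta_i)P(\mathcal E,\ i\text{ kept})+4e^{-\Delta_i/2}F_i(1)\lesssim F_i^\kappa(\Delta_i),$$
with an extra factor $m^2$ for the exceptional arm.

On $\mathcal E$ we have $a_i(\delta/q')\lesssim a_i(1)+a_i(\delta/q)$. By (12) and (14), the second term contributes $\lesssim F_i^\kappa(\Delta_i)+q_iNa_i(\delta/q)$. This proves (13). $\square$

### A.6 Proof of Prop. 6

We use two modifications of an arm in the balanced table. Each moves its log-weight by at least $t$ in either chosen direction.

- *Outliers.* Shift $k=\lceil(2t/R)^{1+\alpha}\rceil=\lceil N(2t/L)^{1+\alpha}\rceil$ uniformly chosen rewards by $t/k$ each. The change has $\ell_r$ norm $tk^{-1/(1+\alpha)}\le R/2$.
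- *Sign changes.* Reverse $k=\lceil t/(2\sigma)\rceil$ uniformly chosen rewards of one sign.

The original rewards have $\ell_r$ norm at most $R/2$, so both modifications preserve Assump. 1.

**Lemma 9.** *Let $O$ be an event about the output of an algorithm, with probability at least $0.49$ on the balanced table. Suppose that $P(O)\le2e^{-\lambda}$, with $\lambda\ge6.9$, on every table obtained by modifying arm $i$ as above in one fixed direction.*

*If $t\le L_i/32$, then $T_i\gtrsim\min\{N,\lambda(L_i/t)^{1+\alpha}\}$ with probability at least $1/4$ on the balanced table. If $t\le N\sigma_i/8$, the same holds with $\min\{N,\lambda(N\sigma_i/t)^2\}$.*

*Proof.* Use outliers in the first case and sign changes in the second. In both cases $k\le N/16+1\le N/8$.

Fix an integer $0\le M\le N/8$, and halt the algorithm if it requests more than $M$ distinct rewards of arm $i$. Its random numbers and the other arms have the same distribution under both tables, so we condition on them. We claim that the KL divergence from the original transcript to the modified one is at most $Md$, where $d=2k/N$ for outliers and $d=7k^2/N^2$ for sign changes.

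With outliers, the modified positions avoid any given $M$ positions with probability $\prod_{n<M}(1-k/(N-n))\ge e^{-2kM/N}$. This bounds the likelihood ratio of every transcript.

With sign changes, each new reward is a draw without replacement. The conditional probabilities of a positive sign under the two tables differ by at most $8k/(7N)$. The modified probability lies in $[1/4,3/4]$. Bounding KL by $\chi^2$ gives at most $7k^2/N^2$ per reward, and the chain rule proves the claim.

Suppose that $P(T_i\le M)\ge3/4$. Then $O\cap\{T_i\le M\}$ has probability at least $1/5$ originally, and at most $2e^{-\lambda}$ after modification. Data processing gives
$$Md\ge(\lambda-\log2)/5-\log2\ge\lambda/13.$$
Hence $T_i\ge\min\{N/8,\lambda/(13d)\}$ with probability at least $1/4$. Substitute the value of $k$, using $\lceil x\rceil\le2\max\{1,x\}$. $\square$

Write $H_i(\log(1/\delta))=\min\{N,X_i+Y_i\}$, where $Y_i=q_iNa_i(\delta/q)$ is the last term of (3).

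*The term $X_i$.* Let $O$ be whichever of $\{X=i\}$ and $\{X\ne i\}$ is more likely under $p$. Take $t=8\Delta_i\le L_i/32$, in the direction that makes $O$ less likely. Since $|\operatorname{logit}p_i|\le\Delta_i$, the sampler then has $P(O)\le e^{-7\Delta_i}+\delta$. So Lemma 9 applies with $\lambda=\min\{7\Delta_i,\log(1/\delta)\}$.

If $t>N\sigma_i/8$, then $(N\sigma_i/\Delta_i)^2\lesssim1\le(L_i/\Delta_i)^{1+\alpha}$, and the outlier bound alone suffices. Removing $\mathcal E^c$ loses at most $\delta$ from the probability $1/4$. In all cases,
$$\mathbb E[T_i\mathbf 1_{\mathcal E}]\gtrsim\min\{N,X_i\}. \tag{16}$$

*The term $Y_i$.* If $r=\infty$, $R_i>2$ or $\delta>q/144$, then $a_i(\delta/q)\lesssim a_i(1)$. In these cases $Y_i\lesssim e^{-\Delta_i}L_i^{1+\alpha}\lesssim X_i$, and (16) suffices. So assume that $R_i\le2$ and $\delta\le q/144$.

Choose a set of arms $\mathcal I$ and put $u=p(\mathcal I)(1-p(\mathcal I))$. For (a), where now $\delta=0$, take $\mathcal I=\{i\}$, so that $u=q_i$. For (b), take one side of the greedy partition in the proof of Lemma 8, so that $u\ge(1-p_*)/4\ge q/8$.

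Let $t=\max\{R/2,18\delta/u\}\le1$, and add upward outliers to every arm in $\mathcal I$. Here $k\le N$ and $k\le2(2t/R)^{1+\alpha}$. The log-odds of $\mathcal I$ rise by $t$, so its probability rises by at least $tu/3$.

Couple the runs on the two tables. They agree unless a modified position is read, and these positions are independent of the original run. Therefore
$$\frac{tu}3\le2\delta+P(\mathcal E^c)+\frac kN\sum_{i\in\mathcal I}\mathbb E[T_i\mathbf 1_{\mathcal E}].$$
Since $3\delta\le tu/6$,
$$\sum_{i\in\mathcal I}\mathbb E[T_i\mathbf 1_{\mathcal E}]\ge\frac{Ntu}{6k}\gtrsim uNR(R/t)^\alpha\gtrsim uNa(\delta/u).$$
The right side equals $Y_i$ in case (a). In case (b) it is $\gtrsim qNa(\delta/q)=\sum_iY_i$ by (5). Adding (16) completes the proof. $\square$

### A.7 Proof of Prop. 7

Assume $\sigma_i>0$ and let $t=\sigma_i\sqrt N/8$. The margin $G_i-\max_{k\ne i}G_k$ has a logistic distribution centered at $\operatorname{logit}p_i$. Its density is $q_i$ at zero and at least $q_i/e$ on $[-1,1]$. The margin therefore lies in $(-t,t)$ with probability $\gtrsim q_i\min\{1,t\}$.

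Fix such an $\varepsilon$ with nonzero margin. Let $O$ be the event that the output is $i$ if the margin is positive, and its complement otherwise. Then $P(O)\ge0.999$ on the balanced table.

Moving $\theta_i$ by at least $t$ against the sign of the margin reverses that sign, so then $P(O)\le10^{-3}$. Lemma 9 with sign changes and $\lambda=6.9$ gives $\mathbb E[T_i\mid\varepsilon]\gtrsim N$. Averaging over $\varepsilon$ proves the claim. $\square$
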